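\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathbb M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\Ein}{\operatorname{Ein}}
\newcommand{\Imag}{\operatorname{Im}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\eop}{\hfill$\Box$\medskip}
\newcommand{\prf}[1]{\medskip\noindent\textit{#1.}\ }

\title{Estimating the full spectrum of a shot-noise neutron beam with two or three detector layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a neutron beam is Poisson, a detector with a fixed number of layers cannot identify a general wavelength spectrum, and even infinitely many layers give only logarithmic precision. We show that fluctuations of the beam remove both obstacles when they are independent across wavelengths.

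We consider beams whose intensity is a shot noise of monochromatic bursts, a class that contains the negative binomial beams. The burst rate is at most $c$, where $c>1$, and the burst sizes have an exponential moment. The law of the bursts is unknown, and the spectrum is an arbitrary distribution on a known compact range. For $n$ independent runs of a sufficiently bright beam, the minimax Wasserstein risk is of exact order $n^{-1/(2c+1)}$ with two layers and $n^{-1/(c+1)}$ with three. At any brightness, further layers, even infinitely many, reduce the risk by at most a factor that is subpolynomial in the number of neutrons. The estimator does not need to know $c$ and tolerates an unknown Poisson background.
\end{abstract}

\section{Introduction}

A multilayer boron-10 detector records the layer in which each neutron is absorbed. Slow neutrons tend to be absorbed earlier than fast ones, so the counts along the stack carry information about wavelength. Anevski \textit{et al.} (2016) made this precise for a monochromatic Poisson beam. They proved asymptotic normality of the maximum likelihood estimator of the wavelength and studied how many layers a given precision requires.

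They left two extensions open. One is to beams with a discrete or continuous distribution of wavelengths. The other is to beams that are not Poisson, for which they suggested the negative binomial process. The layer counts are then dependent, and they proposed a quasi likelihood that ignores this dependence.

For a Poisson beam the first extension meets a hard limit. The counts in $k$ layers are independent Poisson variables, so their law contains only $k$ numbers. Anevski \& Pastukhov (2018) use $2s-1$ layers to estimate a spectrum of $s$ lines. For a general spectrum one faces a noisy moment problem, cf.\ Pham Ngoc (2008), Rebafka \& Roueff (2015) and Kong \& Valiant (2017). With $N$ neutrons the risk is then at least of order $1/\min(k,\log N)$, see Lemma \ref{poisson}.

In this paper we take the two extensions together. We assume that the intensity is a sum of decaying bursts, each with its own size and wavelength, so that disjoint wavelength bands fluctuate independently. The individual bursts are not observed. Each of $n$ runs gives only one count per layer. It turns out that the joint law of the counts in two layers determines the whole spectrum, and that it does so in a stable way.

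There are two main results. Let $c>1$ bound the number of bursts per decay time, and let $\beta$ be the scale of the number of neutrons in a run. The first result is an estimator whose Wasserstein risk is at most a constant times
\[
n^{-1/(2c+1)}+\beta^{-1/2}\ \ \text{(two layers)},\qquad
n^{-1/(c+1)}+\beta^{-1/2}\ \ \text{(three layers)}.
\]
No smoothness of the spectrum is assumed. The second result gives lower bounds, which hold already for negative binomial beams. Both terms in $n$ are optimal up to constants, and the term in $\beta$ is optimal up to a factor $\log N$, where $N=n\beta$. Moreover, no number of layers improves on three by more than a factor $N^{o(1)}$. Thus the second layer makes the spectrum identifiable, the third improves the exponent, and the remaining layers do not.

That independent fluctuations of the sources can improve resolution is the principle of fluctuation imaging in microscopy, see Dertinger \textit{et al.} (2009). Kurdzia{\l}ek \& Demkowicz-Dobrza\'nski (2021) quantify the gain for two point sources. Our estimator starts from the logarithmic derivative of an empirical transform. This device is standard for L\'evy measures, see Neumann \& Rei\ss\ (2009), and Ilhe \textit{et al.} (2015) apply it to scalar shot noise. Trabs (2014) obtains nearly optimal rates, depending on the jump activity, for scalar self-decomposable laws. These papers estimate the law of the jump sizes. Here the target is the law of the jump \emph{directions}, and the rate depends on the dimension of the observation.

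For negative binomial beams our problem is related to recovering the base measure of a Dirichlet process. Cifarelli \& Regazzini (1990) give the exact relation between that measure and the law of one random mean. Nguyen (2016) obtains posterior contraction rates for it in hierarchical mixtures, and Laverny \textit{et al.} (2021) estimate multivariate gamma convolutions. Our lower bounds use an integration by parts in the manner of Malliavin calculus, cf.\ Bichteler \textit{et al.} (1987), based on the quasi-invariance of the gamma process (Tsilevich \textit{et al.}, 2001). To our knowledge, the dependence of the minimax rate on the number of observed linear functionals has not been determined before.

Section \ref{model} describes the model. Section \ref{inference} contains the estimator, its risk bound (Theorem \ref{upper}) and the lower bounds (Theorem \ref{lower}). Section \ref{layers} draws the consequences for the number of layers, and Section \ref{conclusions} discusses the assumptions and what remains open. All proofs are collected in the Appendix.

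\section{Scheme of the detector and of the beam}\label{model}

The detector has $k\le\infty$ identical layers. A neutron of wavelength $\mu$ passes through a layer with probability $q=e^{-\chi\mu}$, where $\chi$ is a known constant, and is otherwise absorbed and counted. It is therefore counted in layer $i$ with probability
\[
a_i(q)=(1-q)q^{i-1}.
\]
We write $a=(a_i)_{i\le k}$ and assume that $q$ lies in a known interval $I=[q_-,q_+]$ with $0<q_-<q_+<1$. We label neutrons by $q$. The map $\mu\mapsto q$ is bi-Lipschitz on this range, so all risk bounds below hold equally for the distribution of $\mu$.

Let $\rho$ be a finite measure on $(0,\infty)\times I$. Let $(t_j,m_j,q_j)$ be the points of a Poisson process on $(0,\infty)^2\times I$ with intensity $dt\,\rho(dm,dq)$. They are the ages, sizes and wavelength labels of past bursts. The present intensity of the beam is $\beta\Lambda$, where $\beta\ge1$ is a known scale and
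\[
\Lambda=\sum_j e^{-t_j}m_j\,\delta_{q_j}.
\]
Given $\Lambda$, the neutrons of one run form a Poisson process on $I$ with mean measure $\beta\Lambda$. We also allow a steady Poisson background with mean $\beta b_i$ in layer $i$. Given $\Lambda$, the counts are then independent with
\begin{equation}\label{counts}
X_i\sim\mathrm{Poisson}\big(\beta(Y_i+b_i)\big),\qquad Y=\int a\,d\Lambda .
\end{equation}
The \emph{spectrum} is the normalised mean of $\Lambda$,
\[
G(B)=\int m\,1_B(q)\,d\rho\Big/\int m\,d\rho .
\]

The basic example is the \emph{negative binomial beam}, given by $\rho=c\,e^{-m}dm\,G(dq)$ and $b=0$. The atoms of $\Lambda$ then form a Poisson process with intensity $c\,m^{-1}e^{-m}dm\,G(dq)$, so $\Lambda$ is a gamma process with shape measure $cG$. The numbers of neutrons in disjoint bands $B$ are independent and negative binomial, with shape $cG(B)$ and mean $\beta cG(B)$.

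With one layer, a burst enters \eqref{counts} only through $m(1-q)$, so size and wavelength are confounded. With two layers nothing is lost, and this does not require the shot-noise form.

\begin{lem}\label{ident}
In \eqref{counts}, let $\Lambda$ be any purely atomic random measure whose atoms $(m,q)$ form a Poisson process with intensity $\nu$, where $\int m\,d\nu<\infty$. Then the law of $(X_1,X_2)$ determines $\nu$, and hence $\E\Lambda$.
\end{lem}

\section{Inference for the spectrum}\label{inference}

We observe $n$ independent copies $(X_{ij})_{i\le k}$, $j=1,\dots,n$, of the counts. Fix $c>1$ and $K\ge2c$. Let $\mathcal B$ be the set of all $(\rho,b)$ with
\[
\int d\rho\le c,\qquad \int e^{m/K}d\rho\le K,\qquad \int m\,d\rho\ge\frac1K,\qquad 0\le b_i\le K .
\]
Within these bounds the burst size may depend on the wavelength in any way. The class contains the negative binomial beam with shape $cG$ for every probability measure $G$ on $I$. The loss is the Wasserstein distance
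\[
W(G,G')=\sup_{\mathrm{Lip}(f)\le1}\int f\,d(G-G'),
\]
which is also the $L^1$ distance between the distribution functions. The minimax risk is
\[
\cR_k(n,\beta)=\inf_{\hat G}\ \sup_{\mathcal B}\ \E\,W(\hat G,G).
\]
Throughout, $n\ge16$, $\beta\ge1$, $N=n\beta$, and
\[
\gamma_2=2c,\qquad\gamma_3=c .
\]
The expected number of beam neutrons in the whole experiment is of order $N$. The letters $C$ and $\kappa$ denote positive constants that depend only on $c$, $K$ and $I$, and may change from line to line.

\subsection{An estimator based on two or three layers}

Let $k\in\{2,3\}$ and $\delta=k-2$. For $x\in[0,1]$ introduce the linear forms
\[
\ell_x(z)=z_2-xz_1,\qquad Q_x(z)=z_3-2xz_2+x^2z_1 .
\]
For $s>0$ define $\zeta=\zeta(s,x)\in\mathbb C^k$ by
\[
\zeta\cdot z=s\big(\delta Q_x(z)-\mathrm i\,\ell_x(z)\big),
\]
where the first term is absent if $k=2$. With $v=m(1-q)$ and $w(u)=\delta u^2-\mathrm iu$ we have $\zeta\cdot m\,a(q)=sv\,w(q-x)$. Put $\Ein(z)=\int_0^1(1-e^{-tz})\,dt/t$. The exponential formula for Poisson processes gives $\E e^{-\theta\cdot Y}=\exp\{-\int\Ein(\theta\cdot m\,a(q))\,d\rho\}$, and therefore
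\begin{align}
\phi(s,x)&:=\E e^{-\zeta\cdot Y}=\exp\Big\{-\int\Ein\big(sv\,w(q-x)\big)\,d\rho\Big\},\label{phi}\\
H(s,x)&:=\frac{\E\,Y_1e^{-\zeta\cdot Y}}{\phi(s,x)}=\int v\,\Ein'\big(sv\,w(q-x)\big)\,d\rho .\label{H}
\end{align}

We first show how $H$ determines $G$. Let $\mathcal S$ be the set of positive measures on $I$ with total mass in $[(1-q_+)/K,K^2]$. For $\sigma\in\mathcal S$ let $G^\sigma$ be the probability measure proportional to $\sigma(dq)/(1-q)$, and put
\[
\mathcal A\sigma(x)=\int\Big(\frac\pi2\operatorname{sgn}(q-x)-\delta\arctan(q-x)\Big)\sigma(dq).
\]
The measure $\sigma_0(B)=\int v\,1_B(q)\,d\rho$ belongs to $\mathcal S$, and $G^{\sigma_0}=G$.

Let $L$ run over $\{2^j:j\in\mathbb Z\}$. Fix a smooth $\omega\ge0$, supported in $[1/2,2]$, with $\sum_L\omega(s/L)=1$ for $s>0$. Put $\tilde\omega(t)=\omega(t)-t\omega'(t)$ and
\begin{equation}\label{AL}
A_L(x)=\int\tilde\omega(s/L)\,\Imag H(s,x)\,\frac{ds}s .
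\end{equation}
We write $\|\cdot\|_1$ for the norm of $L^1[0,1]$.

\begin{lem}\label{inversion}
(i) There is a constant $C_1$, depending only on $K$, such that $\|A_L\|_1\le\tau_L:=C_1\min(L,1/L)$. Moreover $\sum_LA_L=\mathcal A\sigma_0$.

(ii) For $\sigma,\sigma'\in\mathcal S$ we have $W(G^\sigma,G^{\sigma'})\le C\|\mathcal A\sigma-\mathcal A\sigma'\|_1$.
\end{lem}

The estimator is the empirical version of this inversion. Let $\varepsilon_K>0$ be a small constant depending only on $K$, fixed in the proof of Lemma \ref{variance}. For $s\le2\varepsilon_K\sqrt\beta$ put
\[
\Psi_j=\prod_{i=1}^k\Big(1-\frac{\zeta_i}\beta\Big)^{X_{ij}},\qquad
\hat H(s,x)=\frac{\sum_jX_{1j}\Psi_j}{(\beta-\zeta_1)\sum_j\Psi_j},
\]
and replace $\hat H$ by $0$ if it is undefined or its modulus exceeds $K^2+K+1$. This ratio estimates $H+b_1$. Since $b_1$ is real, the background disappears on taking the imaginary part. Define $\hat A_L$ by \eqref{AL} with $\hat H$ in place of $H$, and let
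\[
\hat A=\sum_{L\le\varepsilon_K\sqrt\beta}\hat A_L\,1\{\|\hat A_L\|_1\le2\tau_L\},\qquad
\hat\sigma\in\operatorname*{argmin}_{\sigma\in\mathcal S}\|\hat A-\mathcal A\sigma\|_1,\qquad \hat G=G^{\hat\sigma}.
\]
A measurable minimiser exists because $\mathcal S$ is weakly compact and $\mathcal A$ maps it continuously into $L^1[0,1]$. The estimator uses $\beta$, $K$ and $I$, but not $c$.

\begin{lem}\label{variance}
Let $L\le\varepsilon_K\sqrt\beta$ and $\bar L=\max(L,1)$. Uniformly over $\mathcal B$,
\[
\E\|\hat A_L-A_L\|_1\le C\Big(\sqrt{\bar L^{\gamma_k-1}/n}+\bar L^{\gamma_k}/n\Big).
\]
\end{lem}

\begin{theorem}\label{upper}
For $k=2$ and $k=3$,
\[
\sup_{\mathcal B}\E\,W(\hat G,G)\le C\big(n^{-1/(\gamma_k+1)}+\beta^{-1/2}\big).
\]
\end{theorem}

The two exponents can be understood informally as follows. With probability of order $h^c$, one burst dominates a run up to a remainder of size $h$. Such a run reveals a wavelength to precision $h$. Three layers can recognise these runs, because $Y_1Y_3-Y_2^2$ is small in them. Two layers cannot, so an effect of size $h^c$ has to be detected against the noise of all runs, and the information falls to $h^{2c}$.

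\subsection{Lower bounds}

The lower bounds use only negative binomial beams. Fix an interval $J=[l,l']\subset I$ with $0<|J|\le(1-q_+)/4$, an integer $r\ge c+1$, and a nonzero $g\in C_c^\infty(0,1)$ with $|g^{(r)}|\le1/2$. Divide the middle third of $J$ into $M$ intervals $[x_j,x_j+h]$, so that $h=|J|/(3M)$. For $\theta\in[0,1]^M$ let $G_\theta$ have the density
\begin{equation}\label{cube}
\frac1{|J|}\Big(1+\sum_{j=1}^M\theta_j\,g^{(r)}\big((q-x_j)/h\big)\Big),\qquad q\in J .
\end{equation}
The next lemma bounds the Fisher information about one coordinate of $\theta$ when there is no counting noise.

\begin{lem}\label{information}
Let $\Lambda$ be a gamma process with shape measure $cG_\theta$, and let $Y=\int a\,d\Lambda\in\R^d$, with $a$ as specified below. For every $\theta$, every $j$ and every bounded smooth $\varphi$ with bounded derivatives,
\[
\big|\partial_{\theta_j}\E_\theta\varphi(Y)\big|^2\le\mathcal I\ \E_\theta\varphi(Y)^2,
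\]
where
\begin{enumerate}
\item[(a)] $\mathcal I=Ch^{1+2c}$ if $a(q)=(1-q)(1,q)$;
\item[(b)] $\mathcal I=Ch^{1+c}$ if $a(q)=(1-q)(1,q,q^2)$;
\item[(c)] $\mathcal I=(C/\varepsilon)^{Cd}h^{1+c(1-\varepsilon)}$ if $a(q)=(1,q,\dots,q^{d-1})$, for any $d\ge2$ and any $0<\varepsilon\le\varepsilon_0:=(c-1)/(2c)$.
\end{enumerate}
\end{lem}

\begin{theorem}\label{lower}
The following bounds hold, and remain true when the supremum in $\cR_k$ is restricted to negative binomial beams with known $c$ and no background.
\begin{enumerate}
\item[(i)] For $k=2$ and $k=3$, \ $\cR_k(n,\beta)\ge\kappa\,n^{-1/(\gamma_k+1)}$.
\item[(ii)] For $4\le k<\infty$, \ $\cR_k(n,\beta)\ge n^{-1/(c+1)}(\log n)^{-Ck}$.
\item[(iii)] For all $k\le\infty$, \ $\cR_k(n,\beta)\ge n^{-1/(c+1)}\exp\big(-C\sqrt{\log N\log\log N}\big)$.
\item[(iv)] For all $k\le\infty$, \ $\cR_k(n,\beta)\ge\kappa\,\beta^{-1/2}/\log N$.
\end{enumerate}
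\end{theorem}

\section{The number of layers}\label{layers}

For a bright beam the two theorems give the exact order of the risk with two and three layers. At every brightness they limit what further layers can achieve.

\begin{cor}\label{three}
We have
\begin{align*}
\cR_2(n,\beta)&\asymp n^{-1/(2c+1)}&&\text{if }\beta\ge n^{2/(2c+1)},\\
\cR_3(n,\beta)&\asymp n^{-1/(c+1)}&&\text{if }\beta\ge n^{2/(c+1)}.
\end{align*}
For every $\beta\ge1$ and every $3\le k\le\infty$,
\[
1\le\frac{\cR_3(n,\beta)}{\cR_k(n,\beta)}\le\exp\big(C\sqrt{\log N\log\log N}\big).
\]
\end{cor}

To compare with a Poisson beam we fix the total exposure $N$, and optimise over the number of runs and the brightness.

\begin{cor}\label{budget}
As $N\to\infty$, uniformly in $3\le k\le\infty$,
\[
\inf_{n\beta=N}\cR_2(n,\beta)=N^{-1/(2c+3)+o(1)},\qquad
\inf_{n\beta=N}\cR_k(n,\beta)=N^{-1/(c+3)+o(1)} .
\]
\end{cor}

The Poisson benchmark follows from the usual moment matching argument.

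\begin{lem}\label{poisson}
Let a Poisson beam with an arbitrary spectrum on $I$ deliver $N$ neutrons in expectation, over any number of runs. With $k\le\infty$ layers the minimax Wasserstein risk is at least $\kappa/\min(k,\log N)$.
\end{lem}

\section{Conclusions}\label{conclusions}

For a shot-noise beam, a detector with two or three layers can estimate an arbitrary spectrum at a polynomial rate. This information lies in the joint fluctuations of the counts. A quasi likelihood that treats the counts as independent Poisson variables uses only their $k$ means, and cannot identify the spectrum.

The essential assumption is that different wavelengths fluctuate independently. If the whole spectrum is multiplied by one common random factor, the law of the counts again depends on $G$ through only $k$ numbers. Whether a particular source has the required fluctuations, or can be given them by modulation, is an experimental question that we have not addressed. The exponents deteriorate as $c$ grows, so the method favours strong fluctuations. We have also taken the cross section as known and the layers as identical.

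Three mathematical questions remain. The bounds on the counting-noise term differ by a factor $\log N$. For $k\ge4$ we have determined the exponent of the risk but not its exact order. Finally, beams with burst rate at most $1$ are covered by Theorem \ref{upper} for every $c>1$, but we have not determined the exact rates for them.

\section{Appendix}

If $X$ is Poisson with mean $\beta y$ and $\zeta\in\mathbb C$, then
\begin{equation}\label{unbiased}
\E(1-\zeta/\beta)^X=e^{-\zeta y},\qquad \E\,X(1-\zeta/\beta)^X=(\beta-\zeta)\,y\,e^{-\zeta y}.
\end{equation}

\prf{Proof of Lemma \ref{ident}}
By \eqref{unbiased}, the law of $(X_1,X_2)$ determines the Laplace transform of $(Y_1+b_1,Y_2+b_2)$ on $(0,\beta)^2$. By analyticity it determines the law of this vector. That law is infinitely divisible, and its L\'evy measure is the image of $\nu$ under $(m,q)\mapsto m(1-q)(1,q)$. The L\'evy measure is unique and this map is injective. \eop

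\prf{Proof of Lemma \ref{inversion}}
(i) Since $z\Ein'(z)=1-e^{-z}$, formula \eqref{H} gives $\partial_s(sH)=\int v\,e^{-svw(q-x)}d\rho$. An integration by parts in \eqref{AL} yields
\[
A_L(x)=\int v\,\Omega_L\big(v\,w(q-x)\big)\,d\rho,\qquad \Omega_L(z)=\int\omega(s/L)\,\Imag e^{-sz}\,\frac{ds}s .
\]
For $\Real z\ge0$, the bound $|\Imag e^{-sz}|\le s|z|$ and two integrations by parts show that $|\Omega_L(z)|$ is at most an absolute constant times $\min\{L|z|,(L|z|)^{-2}\}$. Also $|u|\le|w(u)|\le2|u|$ for $|u|\le1$. Integrating over $x$, we find that $\|A_L\|_1$ is at most an absolute constant times $\min\{L\int v^2d\rho,\ L^{-1}\int d\rho\}$. Both integrals are bounded in terms of $K$.

The sum $\sum_L|\Omega_L(z)|$ is bounded uniformly in $z$, and
\[
\sum_L\Omega_L(v\,w(u))=\int_0^\infty e^{-\delta svu^2}\sin(svu)\,\frac{ds}s=\frac\pi2\operatorname{sgn}u-\delta\arctan u .
\]
Dominated convergence gives $\sum_LA_L=\mathcal A\sigma_0$.

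(ii) Let $f$ be a function on $I$ with $|f|\le1$ and $\mathrm{Lip}(f)\le1$, extended to $[0,1]$ with the same bounds. Fix $\vartheta\in C_c^\infty(0,1)$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $I$. The equation
\[
F(q)=\vartheta(q)\Big(f(q)+\frac\delta\pi\int_0^1\frac{F(x)\,dx}{1+(q-x)^2}\Big)
\]
has a solution in $C[0,1]$, since the right side is a contraction with constant at most $1/\pi$. The solution vanishes at $0$ and $1$, and the equation shows that $\mathrm{Lip}(F)\le C$. For $q\in I$, integration by parts gives
\[
\int_0^1F'(x)\Big(\frac\pi2\operatorname{sgn}(q-x)-\delta\arctan(q-x)\Big)dx=\pi f(q).
\]
Hence $|\int f\,d(\sigma'-\sigma)|\le C\|\mathcal A\sigma'-\mathcal A\sigma\|_1$. Now let $\mathrm{Lip}(f_0)\le1$ and $\int f_0\,dG^\sigma=0$. Then
\[
\int f_0\,dG^{\sigma'}=\int\frac{f_0}{1-q}\,d(\sigma'-\sigma)\Big/\int\frac{d\sigma'}{1-q}.
\]
The denominator is at least $\kappa$, and $f_0/(1-q)$ has supremum and Lipschitz constant at most $C$. The claim follows. \eop

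\prf{Proof of Lemma \ref{variance}}
Write $\gamma=\gamma_k$ and let $s\in[L/2,2L]$. For one run put
\[
Z=X/\beta-b,\qquad \bar X=\sum_{i\le k}X_i/\beta,\qquad V=\frac{X_1}{\beta-\zeta_1}-b_1,\qquad\tilde\Psi=e^{\zeta\cdot b}\Psi .
\]
By \eqref{unbiased}, $\E\tilde\Psi=\phi$ and $\E V\tilde\Psi=H\phi$. Let $\eta=1/(12K)$. We have $|\zeta_i|\le3s$ and $s^2/\beta\le4\varepsilon_K^2$. For small $\varepsilon_K$, expanding $\log(1-\zeta_i/\beta)$ therefore gives
\begin{equation}\label{remainder}
\tilde\Psi=e^{-\zeta\cdot Z+\varrho},\qquad|\varrho|+|s\,\partial_s\varrho|\le\eta\bar X/8 .
\end{equation}

$(i)$: \emph{The transform.} For $\Real z\ge0$,
\begin{equation}\label{ein}
|\Ein(z)-\log(1+|z|)|\le C,\qquad|\Ein'(z)|\le\min(1,2/|z|).
\end{equation}
To see the first bound for $|z|\ge1$, split the defining integral at $1/|z|$ and integrate $e^{-tz}/t$ by parts on $[1/|z|,1]$. From \eqref{phi}, \eqref{H}, \eqref{ein} and Minkowski's inequality we get
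\begin{equation}\label{Hbounds}
|s\,\partial_s\phi/\phi|\le2c,\qquad|H|\le K^2,\qquad\int_0^1|H(s,x)|^2dx\le C/s .
\end{equation}
Put $\Pi(x)=\exp\int\log(1+\delta Lv(q-x)^2)\,d\rho$. For $|u|\le1$,
\[
1+L^2v^2u^2\le(1+Lv)^{2-\delta}(1+\delta Lvu^2).
\]
Also $\exp\int\log(1+Lv)\,d\rho\le C\bar L^c$. Hence \eqref{phi} and \eqref{ein} give
\begin{equation}\label{philower}
|\phi(s,x)|^{-2}\le C\bar L^\gamma\,\Pi(x).
\end{equation}

$(ii)$: \emph{Second moments.} Let $\mathcal E_x=\exp(-2\delta sQ_x(Z)+\eta\bar X)$. We claim that
\begin{equation}\label{tilted}
\Pi(x)\,\E\,\mathcal E_x\le C,\qquad
\Pi(x)\,\E|Z_1|\mathcal E_x\le C\beta^{-1/2}+C\int\frac{v\,e^{v/(2K)}\,d\rho}{1+\delta Lv(q-x)^2}.
\end{equation}
Define $\theta$ by $\theta\cdot z=-2\delta sQ_x(z)+\eta\sum z_i$. Then $|\theta_i|\le8L+\eta$, so $\theta_i^2/\beta\le\eta$ for small $\varepsilon_K$. This condition and \eqref{remainder} fix $\varepsilon_K$. Since $\beta(e^{\theta_i/\beta}-1)\le\theta_i+\eta$ and $Y_i\le Y_1$,
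\[
\E(\mathcal E_x\mid Y)\le C\,\mathcal E_x^0,\qquad\mathcal E_x^0=\exp\big(-2\delta sQ_x(Y)+Y_1/(2K)\big).
\]
Under the conditional law weighted by $\mathcal E_x$, the count $X_1$ is Poisson with mean $\beta(Y_1+b_1)e^{\theta_1/\beta}$. Its mean and variance, with $|\theta_1|/\beta\le\beta^{-1/2}$, give
\[
\E(|Z_1|\mathcal E_x\mid Y)\le C(Y_1+\beta^{-1/2})\,\mathcal E_x^0 .
\]
With $t=2\delta sv(q-x)^2$ and $t'=v/(2K)$,
\[
\E\,\mathcal E_x^0=\exp\Big\{-\int\Ein(t-t')\,d\rho\Big\},\qquad
\E\,Y_1\mathcal E_x^0=\E\,\mathcal E_x^0\int v\Ein'(t-t')\,d\rho .
\]
From $\Ein'(z)=\int_0^1e^{-yz}dy$ we get $\Ein(t-t')\ge\Ein(t)-e^{t'}$ and $\Ein'(t-t')\le2e^{t'}/(1+t)$. Together with \eqref{ein} and $2s\ge L$, this proves \eqref{tilted}.

By \eqref{remainder},
\begin{equation}\label{psibound}
(1+\bar X)^2|\tilde\Psi|^2\le C\exp\big(-2\delta sQ_x(Z)+\eta\bar X/2\big).
\end{equation}
So \eqref{philower} and \eqref{tilted} give
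\begin{equation}\label{relative}
\E(1+\bar X)^2|\tilde\Psi/\phi|^2\le C\bar L^\gamma .
\end{equation}

$(iii)$: \emph{Linearisation.} The averages
\[
e_0=\frac1n\sum_j\frac{\tilde\Psi_j}\phi-1,\qquad e_1=\frac1n\sum_j\frac{(V_j-H)\tilde\Psi_j}\phi
\]
are centred, and their second moments are at most $C\bar L^\gamma/n$ by \eqref{relative}. Before truncation, $\hat H=H+b_1+e_1/(1+e_0)$. No truncation occurs if $|e_0|,|e_1|\le1/2$, and $|\hat H-H-b_1|\le C$ always. In all cases, therefore,
\[
|\hat H-H-b_1-e_1|\le C(|e_0|^2+|e_1|^2).
\]
This accounts for the term $\bar L^\gamma/n$. The contribution of $e_1$ to $\hat A_L-A_L$ is the imaginary part of an average of $n$ independent centred copies of
\[
\xi(x)=\int\tilde\omega(s/L)\,\frac{(V-H)\tilde\Psi}\phi\,\frac{ds}s .
\]
It remains to show that $\int_0^1\E|\xi(x)|^2dx\le C\bar L^{\gamma-1}$. For $L\le1$ this follows from \eqref{relative}, so let $L>1$.

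$(iv)$: \emph{The linear term.} Write $V-H=Z_1+(V-Z_1-H)$. Since $|V-Z_1|\le C\bar XL/\beta\le C\bar X/L$, the second summand contributes at most $CL^{\gamma-1}$, by \eqref{Hbounds} and \eqref{relative}.

For the first summand, note that $\zeta\cdot Z$ is linear in $s$, with slope of modulus at least $|\ell_x(Z)|$. One integration by parts in $s$, using \eqref{remainder} and \eqref{Hbounds}, gives
\[
\Big|\int\tilde\omega(s/L)\frac{\tilde\Psi}\phi\frac{ds}s\Big|^2\le
\frac{C(1+\bar X)^2}{(1+L|\ell_x(Z)|)^2}\int_{L/2}^{2L}\Big|\frac{\tilde\Psi}\phi\Big|^2\frac{ds}s .
\]
By \eqref{philower} and \eqref{psibound} it is enough to prove, for each $s$, that
\begin{equation}\label{goal}
\E\int_0^1\frac{Z_1^2\ \Pi(x)\,e^{-2\delta sQ_x(Z)+\eta\bar X/2}}{(1+L|\ell_x(Z)|)^2}\,dx\le\frac CL .
\end{equation}
We have $\int_\R Z_1^2(1+L|\ell_x(Z)|)^{-2}dx=2|Z_1|/L$. For $\delta=0$, this and \eqref{tilted} prove \eqref{goal}.

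For $\delta=1$, take a uniform grid $(x_i)$ of $[0,1]$ with spacing $\Delta\asymp L^{-1/2}$ and $8L\Delta^2\le\eta$. Let $x\in[x_i,x_{i+1}]$. The function $Q_x(Z)-Z_1(x-x_i)(x-x_{i+1})$ is affine in $x$, so
\[
Q_x(Z)\ge\min\{Q_{x_i}(Z),Q_{x_{i+1}}(Z)\}-|Z_1|\Delta^2 .
\]
Since $|Z_1|\le\bar X+K$, the exponential in \eqref{goal} is at most $C(\mathcal E_{x_i}+\mathcal E_{x_{i+1}})$. Moreover $1+Lv(q-x)^2\le2(1+v)(1+Lv(q-x_i)^2)$, so $\Pi(x)\le C\Pi(x_i)$, and likewise for $x_{i+1}$. Integrating over each cell and using \eqref{tilted}, we bound the left side of \eqref{goal} by
\[
\frac CL\sum_i\Pi(x_i)\,\E|Z_1|\mathcal E_{x_i}\le\frac CL\Big(\sqrt{L/\beta}+\int(v+\sqrt v)\,e^{v/(2K)}d\rho\Big)\le\frac CL .
\]
\eop

\prf{Proof of Theorem \ref{upper}}
If $\hat A_L$ is kept, its error is at most $3\tau_L$. If it is discarded, the error is $\|A_L\|_1\le\tau_L\le\|\hat A_L-A_L\|_1$. Hence
\[
\E\|\hat A-\mathcal A\sigma_0\|_1\le C\beta^{-1/2}+\sum_{L\le\varepsilon_K\sqrt\beta}\min\{3\tau_L,\ \E\|\hat A_L-A_L\|_1\}.
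\]
Let $L_*=n^{1/(\gamma_k+1)}$ and recall that $\gamma_k>1$. By Lemma \ref{variance}, the terms with $L\le1$ sum to at most $Cn^{-1/2}\log n\le C/L_*$. The terms with $1<L\le L_*$ are bounded by a geometric series with sum at most $C/L_*$. The remaining terms sum to at most $3\sum_{L>L_*}\tau_L\le C/L_*$. Finally $\|\mathcal A\hat\sigma-\mathcal A\sigma_0\|_1\le2\|\hat A-\mathcal A\sigma_0\|_1$, and Lemma \ref{inversion}(ii) applies. \eop

We turn to the lower bounds. Let $\alpha=cG_\theta$. Its density on $J$ lies between $c/(2|J|)$ and $3c/(2|J|)$, which makes all constants below uniform in $\theta$ and $h$. A gamma process $\Lambda'$ with shape measure $\alpha$ satisfies
\[
\E e^{-\int f\,d\Lambda'}=\exp\Big\{-\int\log(1+f)\,d\alpha\Big\}.
\]
It can be written as $\Lambda'=T'D$, where $T'$ is gamma with shape $c$ and $D$ is an independent random probability measure, the Dirichlet process. For $a$ as in any case of Lemma \ref{information}, put
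\[
S(x)=\int(q-x)^2D(dq),\qquad\lambda=\lambda_{\min}\Big(\int aa^TdD\Big)\in(0,1].
\]

\begin{lem}\label{dirichlet}
For $x\in J$, $0<\varepsilon\le\varepsilon_0$ and $0<t\le1$,
\[
\E S(x)^{-c-1/4}\le C,\qquad\E\lambda^{-c(1-\varepsilon)}\le(C/\varepsilon)^{Cd},\qquad
\Prob\Big(\int(q-l)\,dD\le t\Big)\ge\kappa t^{c+1}.
\]
\end{lem}

\prf{Proof}
By independence,
\begin{align*}
\Prob(S(x)\le t)\,\Prob(1\le T'\le2)&\le e^2\,\E\,T'e^{-T'S(x)/t}\\
&=e^2\,e^{-\int\log(1+(q-x)^2/t)\,d\alpha}\int\frac{d\alpha}{1+(q-x)^2/t}\le Ct^{c+1/2}.
\end{align*}
This gives the first bound.

For the second, let $P$ be a real polynomial of degree less than $d$ whose coefficient vector has norm $1$. Then $\max_{|z|=1}|P|\ge1$, so $\max_J|P|\ge C^{-d}$ by Bernstein's growth inequality. The Remez inequality states that $\max_J|P|\le(4|J|/|E|)^{d-1}\sup_E|P|$ for measurable $E\subset J$, see Borwein \& Erd\'elyi (1995). It follows that $E=\{q\in J:|P(q)|\le(\varepsilon/C)^d\}$ has length at most $\varepsilon|J|/8$. This set consists of at most $d$ intervals.

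Divide $J$ into $\lceil16d/\varepsilon\rceil$ equal cells, and let $F$ be the union of those that do not meet $E$. Then $|J\setminus F|\le\varepsilon|J|/4$, so $\alpha(F)\ge c(1-\varepsilon/2)$. The set $F$ is determined by at most $2d$ cell boundaries, so it takes at most $(C/\varepsilon)^{2d}$ values as $P$ varies. If $\lambda\le t$ and $T'\le1$, we take $P$ from an eigenvector for $\lambda$ and find that one of these sets has $\Lambda'(F)\le(C/\varepsilon)^{2d}t$. A gamma variable with shape at least $s\ge1$ is below $y$ with probability at most $y^s$. A union bound gives
\[
\Prob(\lambda\le t)\le(C/\varepsilon)^{Cd}\,t^{c(1-\varepsilon/2)},
\]
and integration gives the second bound.

For the third, let $J_0=[l,l+t|J|/2]$. The events $\{\Lambda'(J_0)\ge1\}$ and $\{\Lambda'(J\setminus J_0)\le t/2\}$ are independent, with probabilities at least $\kappa t$ and $\kappa t^c$. Together they imply $\int(q-l)\,dD\le t$. \eop

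\prf{Proof of Lemma \ref{information}}
Write $B=[x_j,x_j+h]$ and $\|\varphi\|^2=\E_\theta\varphi(Y)^2$. On triples $(m,q,\Lambda')$, with $m>0$ and $q\in J$, consider the measure
\[
\M=m^{-1}e^{-m}dm\ dq\ \Prob(d\Lambda').
\]
Under $\M$ we write $\Lambda=m\delta_q+\Lambda'$, $Y=\int a\,d\Lambda$, $T=m+T'$ and $u=T'/T$. In these coordinates
\begin{equation}\label{polar}
\M=\frac{T^{c-1}e^{-T}}{\Gamma(c)}\,dT\ \frac{u^{c-1}}{1-u}\,du\ dq\ \Prob(dD).
\end{equation}
The atoms of a gamma process, divided by its total mass, sum to one. The Mecke formula (Last \& Penrose, 2017, Theorem 4.1) therefore gives
\begin{equation}\label{mecke}
\|\varphi\|^2=\int\varphi(Y)^2(1-u)\frac{d\alpha}{dq}\,d\M\ge\kappa\int\varphi(Y)^2(1-u)\,d\M .
\end{equation}
Moreover
\begin{equation}\label{derivative}
\partial_{\theta_j}\E_\theta\varphi(Y)=\frac c{|J|}\int g^{(r)}\Big(\frac{q-x_j}h\Big)\Big(\varphi(Y)-\varphi\big(\textstyle\int a\,d\Lambda'\big)\Big)\,d\M .
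\end{equation}
Indeed, if atoms below a threshold are discarded, this is the elementary formula for the derivative of a compound Poisson law. The integrand is $O(m)$, so one may let the threshold tend to zero in the version integrated over $\theta_j$. The right side is continuous in $\theta_j$, which gives \eqref{derivative}.

We insert $1=\sum_L\omega(m/L)$ in \eqref{derivative}. In each term the subtracted value of $\varphi$ may then be dropped, because $\int g^{(r)}=0$.

$(i)$: \emph{Integration by parts.} We move the marked atom while changing all masses so that $Y$ stays fixed. Let $\mathcal L_i$ be the derivative at $t=0$ along the map that multiplies both $m\delta_q$ and $\Lambda'$ by $e^{ta_i}$. Comparing Laplace functionals shows that the image of $\M$ under this map has density
\[
\exp\Big\{-t\int a_i\,d\alpha-\int(e^{-ta_i}-1)\,d\Lambda\Big\}
\]
with respect to $\M$. With $\bar Y=\int a\,d\alpha$, it follows that
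\begin{equation}\label{parts}
\int\mathcal L_iF\,d\M=\int(Y_i-\bar Y_i)F\,d\M .
\end{equation}
We use this only for smooth functions $F$ of $m$, $q$ and finitely many moments of $\Lambda'$, which vanish for $m$ outside a compact subset of $(0,\infty)$, and which grow, with their derivatives, at most polynomially in $T$. Differentiation under the integral is justified for such $F$.

Put
\[
\Sigma=\int aa^Td\Lambda,\qquad\Theta=m\operatorname{tr}\Sigma^{-1},\qquad\xi=m\Sigma^{-1}a'(q),\qquad
\mathcal D=\partial_q-\sum_i\xi_i\mathcal L_i .
\]
Since $\mathcal L_iY$ is the $i$th column of $\Sigma$, we have $\mathcal DY=0$ and $\mathcal Dq=1$. By \eqref{parts} the adjoint of $\mathcal D$ is
\[
\mathcal D^*F=-\partial_qF+\sum_i\big(\mathcal L_i(\xi_iF)-(Y_i-\bar Y_i)\xi_iF\big).
\]
Let $\psi$ be smooth, with $0\le\psi\le1$, $\psi=1$ on $[0,1]$ and $\psi=0$ on $[2,\infty)$. Put $\Phi_L=\omega(m/L)\psi(h\Theta)$. On its support $\Sigma^{-1}$ is bounded, and $r$ integrations by parts give
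\begin{equation}\label{rparts}
\int\varphi(Y)\,g^{(r)}\Big(\frac{q-x_j}h\Big)\Phi_L\,d\M=h^r\int\varphi(Y)\,g\Big(\frac{q-x_j}h\Big)(\mathcal D^*)^r\Phi_L\,d\M .
\end{equation}

To estimate the right side, note that $0\le a_i\le1$ on $J$, and that the derivatives of $a$ of order at most $r+1$ have norm at most $C$, uniformly in $d$. Let $\mathcal V$ be a product of at most $r$ of the operators $\partial_q$ and $\mathcal L_i$, of which $e$ are $\partial_q$. If $e=0$, then $0\le\mathcal V\Sigma\le\Sigma$ as quadratic forms. If $e\ge1$, then $\|\mathcal V\Sigma\|\le Cm$. In both cases
\[
\|\Sigma^{-1/2}(\mathcal V\Sigma)\Sigma^{-1/2}\|\le C(1+\Theta)^e .
\]
By the rule for differentiating an inverse, $\mathcal V(\Sigma^{-1})$ has trace norm at most $C(1+\Theta)^e\operatorname{tr}\Sigma^{-1}$. As $|\mathcal Vm|\le Cm$, we obtain
\[
|\mathcal V\Theta|+|\mathcal V\xi_i|\le C\Theta(1+\Theta)^e,\qquad|\mathcal V\Phi_L|\le C(1+\Theta)^e,\qquad|\mathcal VY_i|\le CT .
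\]
The expansion of $(\mathcal D^*)^r\Phi_L$ has at most $Cd^r$ terms. Each application of $\mathcal D^*$ contributes either one $\partial_q$ or one factor $\xi_i$. The only term without a factor $\xi_i$ is $\pm\partial_q^r\Phi_L$, which vanishes unless $\Theta\ge1/h\ge1$. Hence
\[
|(\mathcal D^*)^r\Phi_L|\le Cd^r(1+T)^r\,\Theta(1+\Theta)^{r-1}\,1\{h\Theta\le2,\ L/2\le m\le2L\}.
\]

We use this in \eqref{rparts}, bound the complementary factor $1-\psi(h\Theta)$ by $1\{h\Theta\ge1\}$, and sum over $L$. With $U=m/\lambda_{\min}(\Sigma)$ we have $U\le\Theta\le dU$, and the result is
\begin{equation}\label{score}
|\partial_{\theta_j}\E_\theta\varphi(Y)|\le Cd^{2r}\big(\cN(F_0)+\cN(F_1)\big),
\end{equation}
where
\[
F_0=h^r\min(1,U),\qquad F_1=\min(1,hU)^r,\qquad\cN(F)=\int|\varphi(Y)|(1+T)^r1_B(q)F\,d\M .
\]
Note that $U$ does not depend on $T$, and that
\begin{equation}\label{U}
U\le\frac{1-u}{u\lambda}.
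\end{equation}

$(ii)$: \emph{A general bound, and case (c).} If $0\le F\le\bar F(u,D)$, then the Cauchy--Schwarz inequality, \eqref{polar} and \eqref{mecke} give
\begin{equation}\label{generic}
\cN(F)^2\le Ch\|\varphi\|^2\ \E\int_0^1\bar F^2\,\frac{u^{c-1}}{(1-u)^2}\,du .
\end{equation}
Let $c'=c(1-\varepsilon)$, so that $c'\ge(c+1)/2>1$. We use $F_0^2\le h^{2r}U^{\min(2,c')}$ and $F_1^2\le(hU)^{c'}$, together with \eqref{U} and Lemma \ref{dirichlet}. The resulting beta integrals are at most $C/\varepsilon$, so
\begin{equation}\label{general}
\cN(F_0)^2\le(C/\varepsilon)^{Cd}h^{1+2r}\|\varphi\|^2,\qquad\cN(F_1)^2\le(C/\varepsilon)^{Cd}h^{1+c'}\|\varphi\|^2 .
\end{equation}
This proves (c). In cases (a) and (b) the bound for $F_0$ is sufficient. For $F_1$ we do better by using a lower bound for the density of $Y$. Put $p=1-l'$ and $z=\int a\,dD$. On $J$ we have $p\le1-q\le5p/4$, so in these two cases
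\begin{equation}\label{TY}
T\le Y_1/p\le5T/4 .
\end{equation}

$(iii)$: \emph{Case (a).} Here
\[
\det\Sigma=\tfrac12\iint(1-q_1)^2(1-q_2)^2(q_1-q_2)^2\,d\Lambda\,d\Lambda\ge\kappa T^2u(1-u)S(q),
\]
and $\operatorname{tr}\Sigma\le2T$. Therefore
\begin{equation}\label{U2}
U\le\frac C{uS(q)}.
\end{equation}
Let $J'$ be the interval with the same centre as $J$ and two thirds of its length, and let $\mathcal C=\{y:y_1>0,\ y_2/y_1\in J'\}$. By Jensen's inequality, $(Y_2/Y_1-q)^2\le CuS(q)$. So if $q\in B$ and $Y\notin\mathcal C$, then $U\le C$ and $F_1\le CF_0$. It remains to bound $\cN(F_11_{\mathcal C}(Y))$.

Fix $(u,D)$ and consider the map $(T,q)\mapsto Y=T((1-u)a(q)+uz)$. For $q,q_1\in J$,
\[
\det\big(a(q_1),a'(q)\big)=(1-q_1)(1-2q+q_1)\asymp1 .
\]
Hence $Y_2/Y_1$ is strictly increasing in $q$, the map is injective, and its Jacobian is $\mathcal J\asymp T(1-u)$. For $u$ below a small constant the image contains $\mathcal C$. Changing variables in \eqref{mecke} for these $u$, and using \eqref{TY}, we get
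\[
\int_{\mathcal C}\varphi^2f_2\,dy\le\|\varphi\|^2,\qquad f_2(y)=\kappa\,y_1^{c-2}e^{-y_1/p}.
\]
Also $f_2(Y)\ge\kappa T^{c-2}e^{-5T/4}$. For fixed $(u,D)$ we apply the Cauchy--Schwarz inequality in $(T,q)$, with weight $f_2(Y)\mathcal J$. The first factor is at most $\|\varphi\|$. In the second, the integral over $T$ is $\int(1+T)^{2r}T^{c-1}e^{-3T/4}dT<\infty$. With $\bar F=\sup_{q\in B}F_1$ we obtain
\begin{equation}\label{two}
\cN(F_11_{\mathcal C}(Y))\le Ch^{1/2}\|\varphi\|\int_0^1\frac{u^{c-1}}{(1-u)^{3/2}}\,\E\bar F\,du .
\end{equation}

For $q\in B$ we have $S(x_j)\le2S(q)+2h^2$. So $S(q)\ge S(x_j)/4$ whenever $uS(x_j)\ge4h$, and \eqref{U2} gives
\[
\bar F\le C\min\{1,h/(uS(x_j))\}^r .
\]
The part $u\le1/2$ of the integral in \eqref{two} is thus at most $Ch^c\,\E S(x_j)^{-c}\le Ch^c$.

For $u>1/2$ the same bound and Lemma \ref{dirichlet} give $\E\bar F\le Ch^{c+1/4}$. Fix $\varepsilon$ so that $c'\ge c-1/4$. Then \eqref{U} gives $\E\bar F\le C(h(1-u))^{c'}$. Taking the geometric mean of the two estimates, $\E\bar F\le Ch^c(1-u)^{c'/2}$. Since $c'>1$, this part of the integral is also at most $Ch^c$. This proves (a).

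$(iv)$: \emph{Case (b).} Let $\eta=1/(5(2c+3))$. By \eqref{generic} and the argument for \eqref{general}, with $\varepsilon$ fixed small enough,
\[
\cN\big(F_11\{1-u\le h^\eta\}\big)^2\le Ch^{1+c'+\eta(c'-1)}\|\varphi\|^2\le Ch^{1+c}\|\varphi\|^2 .
\]
For the remaining part, associate with $y\in\R^3$
\[
[y]=\begin{pmatrix}y_1&y_2\\y_2&y_3\end{pmatrix},\qquad\Delta(y)=-y_3+(l+l')y_2-ll'y_1 ,
\]
so that $\Delta(a(q))=(1-q)(q-l)(l'-q)$.

Fix $D$ and consider the map $(T,u,q)\mapsto Y=ma(q)+T'z$. Almost surely $[z]$ is positive definite, while $[a(q)]$ is positive semidefinite of rank one. So $T'$ is the smallest root of $\det([Y]-t[z])=0$, and the map is injective. Its Jacobian is
\[
\mathcal J=T^2(1-u)(1-q)^2Q_q(z)\asymp T^2(1-u)S(q).
\]

Conversely, let $[y]$ be positive definite with $\Delta(y)/y_1>\Delta(z)/z_1$, and let $T'$ be the smallest root for $y$. Then $\lambda_{\min}[y]/2\le T'\le y_1/z_1$. The matrix $[y-T'z]$ is positive semidefinite and singular, and $\Delta(y-T'z)>0$. Hence $y-T'z=ma(q)$ with $m>0$ and $q\in J$, so $y$ is in the image. At its preimage, by \eqref{TY},
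\[
T^{c-1}e^{-T}u^{c-1}/\mathcal J\ge\kappa\,y_1^{-2}e^{-y_1/p}(\lambda_{\min}[y])^{c-1}.
\]
We have $\Delta(z)/z_1<\int(q-l)\,dD$. By Lemma \ref{dirichlet}, a given $y$ with $[y]$ positive definite and $\Delta(y)>0$ therefore lies in the image with probability at least $\kappa(\Delta(y)/y_1)^{c+1}$. So \eqref{mecke} gives $\int\varphi^2f_3\,dy\le\|\varphi\|^2$, where the integral is over such $y$ and
\[
f_3(y)=\kappa\,y_1^{-2}e^{-y_1/p}(\lambda_{\min}[y])^{c-1}(\Delta(y)/y_1)^{c+1}.
\]

For $q\in B$ we have $\Delta(Y)\ge\kappa T(1-u)$. As in step $(iii)$, we also have $\lambda_{\min}[Y]\ge\kappa Tu(1-u)S(q)$. Thus
\[
f_3(Y)\ge\kappa\,T^{c-3}e^{-5T/4}(uS(q))^{c-1}(1-u)^{2c}.
\]
For fixed $D$ we apply the Cauchy--Schwarz inequality in $(T,u,q)$, with weight $f_3(Y)\mathcal J$. The integral over $T$ is the same as in step $(iii)$. Using \eqref{U}, we get
\[
\cN\big(F_11\{1-u>h^\eta\}\big)\le C\|\varphi\|\ \E\Big(\Xi\int_BS(q)^{-c}dq\Big)^{1/2},
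\]
where
\[
\Xi=\int_0^{1-h^\eta}\min\Big(1,\frac h{u\lambda}\Big)^{2r}\frac{u^{c-1}\,du}{(1-u)^{2c+3}} .
\]
The part $u\le1/2$ of $\Xi$ is at most $C(h/\lambda)^c$. The part $u>1/2$ is at most $Ch^{-1/5}(h/\lambda)^{c+1/5}$, by the choice of $\eta$. Hence $\Xi\le Ch^c\lambda^{-c-1/5}$.

Finally we apply H\"older's inequality with the exponents $p_1=(4c+1)/(2c)$ and $p_2=(4c+1)/(2c+1)$. By Jensen's inequality and Lemma \ref{dirichlet},
\[
\E\Big(\int_BS(q)^{-c}dq\Big)^{p_1/2}\le h^{p_1/2}\sup_{q\in J}\E S(q)^{-c-1/4}\le Ch^{p_1/2}.
\]
Since $c>1$ we have $(c+1/5)p_2/2<c$, so $\E\lambda^{-(c+1/5)p_2/2}\le C$ by the same lemma. The remaining part of $\cN(F_1)$ is thus at most $Ch^{(1+c)/2}\|\varphi\|$. This proves (b). \eop

\prf{Proof of Theorem \ref{lower}}
Let $P_\theta$ be the law of $Y$ in Lemma \ref{information}. Fix all coordinates of $\theta$ except the $j$th, and let $\bar P=\int_0^1P_\theta\,d\theta_j$. Integrating the bound of the lemma between two values of $\theta_j$, and averaging over one of them, gives
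\[
\Big|\int\varphi\,d(P_\theta-\bar P)\Big|^2\le\mathcal I\int\varphi^2d\bar P .
\]
The admissible $\varphi$ are dense in $L^2(P_\theta+\bar P)$, so the chi-square divergence of $P_\theta$ from $\bar P$ is at most $\mathcal I$. Choose $M$ as the smallest positive integer with $n\mathcal I\le1/5$. The total variation distance between $P_\theta^n$ and $\bar P^n$ is then at most $\frac12(e^{1/5}-1)^{1/2}<1/4$. So the $n$-sample laws at neighbouring vertices of $\{0,1\}^M$ are within distance $1/2$.

By \eqref{cube}, $W(G_\theta,G_{\theta'})$ is a fixed multiple of $h^2\sum_j|\theta_j-\theta_j'|$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) now gives the following: in any experiment in which neighbouring vertices are within total variation distance $3/4$, the minimax risk is at least $\kappa Mh^2$, that is, at least $\kappa h$.

(i) The counts are obtained from $Y$ by a Markov kernel that does not depend on $\theta$. Cases (a) and (b) of Lemma \ref{information} give $h\ge\kappa n^{-1/(\gamma_k+1)}$.

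(ii) Case (c) with $\varepsilon=\varepsilon_0/\log n$ gives
\begin{equation}\label{hd}
h\ge n^{-1/(c+1)}(\log n)^{-Cd}.
\end{equation}
The conditional means of the first $k$ counts are linear in the moments of $\Lambda$ of orders $0,\dots,k$. So we may take $d=k+1$.

(iii) It is enough to treat $k=\infty$. Replace $G_\theta$ and $\Lambda$ by their images under the contraction $q\mapsto l+t(q-l)$, where $t$ is small. This multiplies Wasserstein distances by $t$. The response $a(q)=((1-q)q^{i-1})_{i\ge1}$ is an analytic function on $|q|<1$ with values in $\ell^1$. On the contracted interval it differs from its Taylor polynomial $\tilde a$ of degree $d-1$ at $l$ by at most $C(Ct)^d$ in $\ell^1$.

Let $\tilde Y$ be the coordinatewise positive part of the integral of $\tilde a$ against the contracted process. It is a function of the moments of orders $0,\dots,d-1$ of the original process. Poisson vectors with means $\beta Y$ and $\beta\tilde Y$ can be coupled so that they differ with probability at most $\beta\|Y-\tilde Y\|_{\ell^1}$. Replacing $Y$ by $\tilde Y$ in all runs thus changes the law of the data by at most $CN(Ct)^d$ in total variation. This is at most $1/8$ if $t=\kappa N^{-1/d}$.

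Neighbouring vertices are then within distance $3/4$, and \eqref{hd} gives
\[
\cR_\infty(n,\beta)\ge\kappa\,N^{-1/d}\,n^{-1/(c+1)}(\log N)^{-Cd}.
\]
Take $d=\lceil(\log N/\log\log N)^{1/2}\rceil$.

(iv) Again let $k=\infty$, and regard $a(q)$ as a probability measure on the unit vectors. For a negative binomial beam the vector of counts is compound Poisson, with L\'evy measure $\int\nu_q\,G(dq)$, where
\[
\nu_q=c\sum_{j\ge1}\frac1j\Big(\frac\beta{1+\beta}\Big)^ja(q)^{*j}.
\]
For complex $q$ near $I$,
\[
\|a(q)\|_{\ell^1}=\frac{|1-q|}{1-|q|}\le1+C(\Imag q)^2 .
\]
Inside the Bernstein ellipse of $I$ with parameter $1+\kappa/\sqrt\beta$ this is at most $1+1/(2\beta)$. So $\nu_q$ is analytic there, with total variation norm at most $c\log(2+2\beta)$. Truncating its Chebyshev series, we approximate it on $I$ by a polynomial in $q$ of degree $d$, with error at most $C\beta e^{-\kappa d/\sqrt\beta}$.

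Place the weights $2^{-d}\binom{d+1}i$ at the points $q_-+i|I|/(d+1)$, $0\le i\le d+1$. Let $G$ consist of those with even $i$, and $G'$ of those with odd $i$. These probability measures have equal moments up to order $d$, and $W(G,G')\ge|I|/(d+1)$. Their L\'evy measures differ in norm by at most $C\beta e^{-\kappa d/\sqrt\beta}$. So the laws of the data are within total variation distance $CNe^{-\kappa d/\sqrt\beta}$, which is at most $1/2$ for $d=\lceil C\sqrt\beta\log N\rceil$. Le Cam's two-point bound gives (iv). \eop

\prf{Proof of Corollaries \ref{three} and \ref{budget}}
The exact orders follow from Theorem \ref{upper} and Theorem \ref{lower}(i). The risk $\cR_k$ is nonincreasing in $k$, since layers can be ignored. The upper bound on $\cR_3/\cR_k$ follows from Theorem \ref{upper} and Theorem \ref{lower}(iii), (iv).

Let $\gamma=2c$ for $k=2$ and $\gamma=c$ for $k\ge3$. The two theorems show that
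\[
\cR_k(n,\beta)=N^{o(1)}\max\{n^{-1/(\gamma+1)},\beta^{-1/2}\},
\]
uniformly in $k$ and over $n\beta=N$. The maximum is at least $N^{-1/(\gamma+3)}$, and it is of this order for $n=\lfloor N^{(\gamma+1)/(\gamma+3)}\rfloor$. \eop

\prf{Proof of Lemma \ref{poisson}}
The layer totals are sufficient, and they are independent Poisson variables with means $N\int a_i\,dG$. Use the pair $G,G'$ from the proof of Theorem \ref{lower}(iv). If $k$ is finite and $d=k$, the two laws coincide. For any $k$ they are within total variation distance $CNe^{-\kappa d}$, because $a$ is bounded and analytic in a fixed Bernstein ellipse of $I$. Take $d=\min(k,\lceil C\log N\rceil)$ and apply the two-point bound. \eop

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anevski, D., Hall-Wilton, R., Kanaki, K. \& Pastukhov, V. (2016). A stochastic process approach to multilayer neutron detectors. arXiv:1612.01934.

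Anevski, D. \& Pastukhov, V. (2018). Estimating the distribution of marks of a homogeneous marked Poisson process. arXiv:1808.09448.

Bichteler, K., Gravereaux, J.-B. \& Jacod, J. (1987). \textit{Malliavin calculus for processes with jumps}. Gordon and Breach.

Borwein, P. \& Erd\'elyi, T. (1995). \textit{Polynomials and polynomial inequalities}. Springer.

Cifarelli, D. M. \& Regazzini, E. (1990). Distribution functions of means of a Dirichlet process. \textit{Ann. Statist.} \textbf{18}, 429--442.

Dertinger, T., Colyer, R., Iyer, G., Weiss, S. \& Enderlein, J. (2009). Fast, background-free, 3D super-resolution optical fluctuation imaging (SOFI). \textit{Proc. Natl. Acad. Sci. USA} \textbf{106}, 22287--22292.

Ilhe, P., Moulines, \'E., Roueff, F. \& Souloumiac, A. (2015). Nonparametric estimation of mark's distribution of an exponential shot-noise process. arXiv:1506.08047.

Kong, W. \& Valiant, G. (2017). Spectrum estimation from samples. \textit{Ann. Statist.} \textbf{45}, 2218--2247.

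Kurdzia{\l}ek, S. \& Demkowicz-Dobrza\'nski, R. (2021). Super-resolution optical fluctuation imaging -- fundamental estimation theory perspective. \textit{J. Opt.} \textbf{23}; arXiv:2009.01850.

Last, G. \& Penrose, M. (2017). \textit{Lectures on the Poisson process}. Cambridge University Press.

Laverny, O., Masiello, E., Maume-Deschamps, V. \& Rulli\`ere, D. (2021). Estimation of multivariate generalized gamma convolutions through Laguerre expansions. arXiv:2103.03200.

Neumann, M. H. \& Rei\ss, M. (2009). Nonparametric estimation for L\'evy processes from low-frequency observations. \textit{Bernoulli} \textbf{15}, 223--248.

Nguyen, X. (2016). Borrowing strength in hierarchical Bayes: posterior concentration of the Dirichlet base measure. \textit{Bernoulli} \textbf{22}, 1535--1571.

Pham Ngoc, T. M. (2008). A statistical minimax approach to the Hausdorff moment problem. \textit{Inverse Problems} \textbf{24}; arXiv:0705.1235.

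Rebafka, T. \& Roueff, F. (2015). Nonparametric estimation of the mixing density using polynomials. \textit{Math. Methods Statist.} \textbf{24}; arXiv:1002.4516.

Trabs, M. (2014). Calibration of self-decomposable L\'evy models. \textit{Bernoulli} \textbf{20}, 109--140.

Tsilevich, N., Vershik, A. \& Yor, M. (2001). An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process. \textit{J. Funct. Anal.} \textbf{185}, 274--296.

Tsybakov, A. B. (2009). \textit{Introduction to nonparametric estimation}. Springer.

}
\end{document}
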